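# The Hopfield-style Network with Fixed Inhibition as a Stored-Program Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

Jagota's Hopfield-style network has symmetric weights with only two values, $1$ and $\rho<0$, and computes by steepest energy descent. Using the reduction of SAT to Clique, it tests an assignment to a CNF formula with $n$ variables and $L$ literal occurrences on $2n+L$ units. We determine how far this number can be lowered. For every fixed rational $\rho<0$ and $n\le L\le 2^{\sqrt n}$, the number of units needed in the worst case is $\Theta(n+\sqrt{L\log n})$. For clauses of at most $k$ literals, with $k\ge2$ fixed, it is $\Theta(n^{k/2})$. The upper bounds come from a general simulation: $T$ applications of a circuit of size $s$, each with its own instruction word, need only $O(s+T)$ units. Because $\rho$ is fixed, the stable states used are uniformly dense sets rather than cliques, and a run on $N$ units may take $\Theta(N^2)$ switches.

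## 1 Introduction

A Hopfield network [6] consists of binary units joined by symmetric weights. Each switch of a unit lowers an energy function, so every computation ends in a stable state. Jagota [9] studied the variant whose weights are $1$ on the edges of a graph and $\rho<0$ on its non-edges. When $|\rho|$ is large compared with the graph, the stable states are the maximal cliques. For general $\rho$ they are $(-\rho)$-uniformly-dense vertex sets. Descent on energies of this kind has since been studied as a way of finding cliques [3, 10].

The report [9] proposes the network as a general model of computation. Its CNF application uses two units per variable and one per literal occurrence, and reads the answer from the size of the final state. A 3-CNF formula can thus take on the order of $n^3$ units. Yet a graph on $N$ vertices holds about $N^2/2$ bits, so $O(n^{3/2})$ units have room to store the formula. The question is whether so small a network can also use what it stores.

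Square-root savings are known in other settings. Lupanov [12] and Horne and Hush [7] compute arbitrary Boolean functions with $O(2^{n/2})$ threshold gates by writing a table into the weights. Indyk [8] obtains a similar saving for finite automata in asymmetric networks. Anthony, Boros, Crama and Gruber [2] obtain one for quadratic energies with real coefficients that are minimised globally. For $k$-CNF formulae, the table method splits each clause in two and gives $O(n^{\lceil k/2\rceil})$ gates. This bound saves nothing for a 3-CNF formula with $n^2$ clauses.

To do better we reuse units. Orponen [13] showed that a symmetric network can do this when it is driven by an internal clock. Šíma, Orponen and Antti-Poika [16] reduced the size overhead to a constant factor. Their clocks, like the long descents of Haken and Luby [5], use exponentially growing weights. With two fixed weights, the whole supply of energy is $O(N^2)$. To process $N^2$ stored bits, we can afford only constant energy per bit. The closest earlier construction we know is that of Papp and Wattenhofer [14], whose unweighted minority processes take $\Omega(N^{2-\varepsilon})$ steps under every update order.

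We construct a clock with bounded weights that ticks $\Theta(N^2)$ times, and use it to execute a program stored in the weights. For each fixed rational $\rho<0$, under steepest descent with arbitrary tie-breaking, this gives the following numbers of units.

| Formulae | Construction of [9] | Necessary and sufficient |
|---|---|---|
| $L$ literal occurrences, $n\le L\le2^{\sqrt n}$ | $2n+L$ | $\Theta(n+\sqrt{L\log n})$ |
| 3-CNF | $\Theta(n^3)$ | $\Theta(n^{3/2})$ |
| $k$-CNF, fixed $k\ge 2$ | $\Theta(n^k)$ | $\Theta(n^{k/2})$ |

We borrow the internal clock from [13] and the table in the weights from [7, 12]. Our rings are twisted-ring (Johnson) counters, held together by local excitation as in neural field models [1]. The use of three clocked stages to direct signals through symmetric couplings goes back to parametron logic [4]. The lower bound is a standard counting argument. The new parts are the coupling between the rings and the conversion to two-state weights at constant cost.

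### Outline

Section 2 describes the network and shows that it can imitate bounded integer weights. Section 3 builds the clock. Section 4 attaches a circuit and a program to it. Section 5 applies this to CNF formulae and proves the matching lower bounds. Section 6 concludes.

## 2 Model

Fix $\rho=-x/y$, with $x,y$ positive integers, and put $\gamma=1-\rho$. Implied constants may depend on $\rho$ and on the clause width $k$. Logarithms are to base 2.

The units are the vertices of a graph. For $i\ne j$, the weight $w_{ij}$ is $1$ if $ij$ is an edge and $\rho$ otherwise. The learning rule of [9] loads any graph, so we only need to specify graphs.

### Energy descent rule

A state is the set $S$ of units that are ON. The net input to unit $i$ is
$$\sum_{j\in S\setminus\{i\}}w_{ij}+w_0,\qquad 0<w_0<1/y .$$
The *gain* of an OFF unit is its net input. The gain of an ON unit is the negative of its net input. Each step switches one unit of largest gain, provided this gain is positive. A *run* continues until a stable state is reached. Ties may be broken in any way. This is the rule of [9].

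Every run on $N$ units has $O(N^2)$ steps. Indeed, the total weight inside $S$ ranges over an interval of length at most $\gamma N^2/2$. It never falls when a unit switches ON, and it rises by at least $1/y$ when a unit switches OFF. The ON switches outnumber the OFF switches by at most $N$.

### Relationship between integer weights and two-state weights

The network has no zero weights, so each switch disturbs every other unit. We first pass to a model without this difficulty.

**Definition 1** *A relay network has relays $u$ with spins $\sigma_u=\pm1$, integer biases $b_u$, symmetric integer couplings $|J_{uv}|\le60$ with $J_{uu}=0$, and a friction $\eta$. The field and the margin of $u$ are*
$$h_u=b_u+\sum_vJ_{uv}\sigma_v,\qquad \mu_u=-\sigma_uh_u-\eta .$$
*A step reverses a relay of largest margin, provided this margin is nonnegative. A run continues until no step is possible.*

We identify spin $+1$ with ON.

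**Lemma 1** *There is an even integer $\eta>1000$, depending only on $\rho$, with the following property. Given a relay network with friction $\eta$, with $K$ relays and with $|b_u|\le\beta$, there is a graph on $O(K+\beta)$ vertices, consisting of a set $\Gamma$ and one block per relay. The blocks have the same constant size. From any state consisting of $\Gamma$ and whole blocks, every run switches whole blocks, one at a time, and these switches form a run of the relay network.*

**Proof:** Put $a=1000(x+y)$ and choose an integer $R>4\gamma$. A block is a clique divided into layers $0,\dots,D-1$, each of $a$ units. The first $R$ and last $R$ layers are its two *ends*, and the others are *middle* layers. Choose the constant $D$ so that
$$D-R>4(2R+1)\gamma$$
and so that there are enough middle layers for the choices below. Set
$$\eta=\frac{(D+1)a}{4\gamma}=250y(D+1).$$

*Edges between blocks.* A unit adjacent to exactly $1000x+d$ units of a fully ON layer receives $\gamma d$ from it. The value $d=-1000x$ means no edges, and $d=1000y$ means all edges.

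Define a symmetric $D\times D$ matrix $F$ as follows.

- If $i,j$ are at the same end, $F_{ij}=-1000x$. If they are at opposite ends, $F_{ij}=1000y$.
- Give each end layer $i$ its own set of $1000R|x-y|$ middle layers $j$. For these, put $F_{ij}=F_{ji}=\operatorname{sgn}(x-y)$ and $F_{jj}=-\operatorname{sgn}(x-y)$.
- All other entries are zero.

Every row of $F$ sums to zero. Let $\Pi$ be a symmetric permutation matrix that exchanges each end layer with a middle layer. For $u\ne v$, join layer $i$ of block $u$ to layer $j$ of block $v$ by a regular bipartite graph of degree
$$1000x+F_{ij}+2J_{uv}\Pi_{ij}.$$
A fully ON block $v$ then gives $2\gamma J_{uv}$ to every unit of $u$. Unless both layers are end layers, a full layer gives at most $121\gamma\le a/4$, in absolute value, to a unit of the other layer.

*Biases.* Let $\Gamma$ be a clique on $(x+y)E$ units. A unit adjacent to $xE+d$ of them receives $\gamma d$, and every integer $|d|\le E$ is available. Let each unit in layer $i$ of block $u$ receive
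$$\gamma\Big(b_u-\eta-\sum_vJ_{uv}\Big)-\frac{ia}{2}$$
from $\Gamma$. This is possible with $E=O(K+\beta)$, since $a/(2\gamma)=500y$. We also take $|\Gamma|>\gamma KDa+1$, so that no unit of $\Gamma$ ever switches OFF.

*The first switch.* Suppose each block is fully ON or fully OFF. Give layer $i$ *depth* $i$ in an OFF block, and depth $D-1-i$ in an ON block. A unit in layer $i$ of $u$ receives $\gamma(h_u-\eta)-ia/2$ from outside its block. It receives $0$ or $Da-1$ from inside. By the choice of $\eta$, a unit at depth $q$ therefore has gain
$$\gamma\mu_u-\frac{qa}{2}+\begin{cases}w_0&\text{if the block is OFF,}\\ 1-w_0&\text{if the block is ON.}\end{cases}$$
Margins are integers, $\gamma>1$, and the last term lies in $(0,1)$. So the state is stable exactly when all margins are negative. Otherwise the first switch occurs at depth 0 in a block $u$ of largest margin. Let $g>0$ be its gain, and keep the present depths fixed.

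*The remaining switches.* We show by induction that all of $u$ now switches, in order of depth. Suppose that $p$ layers and $r$ further units have switched, where $0\le r<a$ and $0<pa+r<Da$.

The best unswitched units of $u$ are those at depth $p$, with gain $g+pa/2+r$. A switched unit at depth $q$ has gain $-(g-qa/2+pa+r-1)$. This is negative because $pa+r-1\ge qa$.

Now consider a unit at depth $q$ in another block. Its gain was initially at most $g-qa/2$. If $q<R$, every switch in $u$ at depth less than $R$ lowers this gain. For if the two blocks began in the same state, the weight is $\rho$ and the gain changes by $\rho$. If they began in opposite states, the weight is $1$ and the gain changes by $-1$.

Put $t=\max(p,q)$.

1. If $t<R$, the gain has strictly decreased.
2. If $R\le t<D-R$, each full layer has added at most $a/4$, and the partial layer at most $\gamma a$. The increase is at most $ta/4+\gamma a<ta/2$.
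3. If $t\ge D-R$, the increase is at most $ta/4+(2R+1)\gamma a<ta/2$.

Since $t\le p+q$, the gain is in each case less than $g+pa/2$. So the next switch is at depth $p$ of block $u$. □

From now on $\eta$ is the constant of Lemma 1, and we work with relays.

## 3 A clock with bounded weights

The clock is a chain of rings, each advancing at one third of the speed of the one before. The biases of the slowest ring supply the energy, which passes down the chain as in a gear train. Ring $j$ must transmit a field of order $3^j$, which takes on the order of $3^j$ relays. The sizes therefore form a geometric series.

### Rings

Call a function $\psi$ on the integers *$\nu$-antiperiodic* if $\psi(t+\nu)=-\psi(t)$.

A *ring* has an odd number $\nu$ of relays, indexed modulo $\nu$. Put $\varepsilon(t)=(-1)^{\lfloor t/\nu\rfloor}$. The ring is in *position* $\varphi\in\mathbb Z$ if relay $t$ has spin $-\varepsilon(t)$ for $\varphi\le t<\varphi+\nu$. In position 0 all relays are OFF. Reversing the *leading* relay, $t=\varphi$, advances the position by one. For $\varphi\le t<\varphi+\nu$, the margin of relay $t$ is
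$$H(t)-\eta,\qquad\text{where } H(t)=\varepsilon(t)h_t .$$

Take two rings of sizes $\nu,\nu'$, possibly the same ring. Let $Q(t,t')$ be $\nu$-antiperiodic in $t$ and $\nu'$-antiperiodic in $t'$. This *kernel* defines couplings $J_{tt'}=\varepsilon(t)\varepsilon'(t')Q(t,t')$. When the second ring is in position $\varphi'$, its contribution to $H(t)$ is
$$-\sum_{t'=\varphi'}^{\varphi'+\nu'-1}Q(t,t'). \tag{1}$$

Let $\chi$ be the $\nu$-antiperiodic function equal to $1$ on $|t|\le(\nu-1)/2$. It is even. Inside each ring, use the kernel $60\chi(t-t')$ between distinct relays. By (1), for $0\le d<\nu$ its contribution to $H(\varphi+d)$ is
$$-120\min(d,\nu-1-d). \tag{2}$$

### Coupling the rings

Fix a power of three $P\ge2\eta$. Let $\kappa\ge1$, let $M=3^\kappa P$, and let $Z$ be an integer with $3\le Z\le M/3$. Take rings $0,\dots,\kappa$ of sizes
$$\nu_0=M,\qquad \nu_j=3^jP\quad(1\le j\le\kappa).$$
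These have fewer than $3M$ relays in all. Define integers
$$\lambda_0=-10-\eta/2,\qquad \lambda_j=3\lambda_{j-1}+2-\eta/2 .$$
Then $\lambda_j=\eta/4-1-3^j(9+3\eta/4)$, so $|\lambda_j|\le3^j\eta$.

Choose integer-valued $3^jP$-antiperiodic functions $\psi_j$, changing by at most 4 per step, with
$$\psi_j(t)=\lambda_j+4t\quad(-3\le t\le3,\ j<\kappa),$$
$$\psi_\kappa(t)=\lambda_\kappa+4\max(0,t-Z+3)\quad(0\le t\le Z).$$
Such functions exist. Each prescribed interval has length at most $3^jP/3$, and the prescribed values have absolute value at most $3^jP$. The remaining steps of a half-period allow a change of $\frac83 3^jP$, which suffices to join the last value to the negative of the first.

Couple relay $t$ of ring $j$ to relay $t'$ of ring $j+1$ by the kernel
$$Q_j(t,t')=\psi_j(t-3t')-\psi_j(t-3t'-3).$$
Both $\nu_j$ and $3\nu_{j+1}$ are odd multiples of $3^jP$, so this kernel has the required antiperiodicity. Also $|Q_j|\le12$. Give relay $t$ of ring $\kappa$ the bias $-2\varepsilon(t)\psi_\kappa(t)$, which is $O(M)$. All other biases are zero.

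### Properties

For positions $\varphi_0,\dots,\varphi_\kappa$, put
$$e_{-1}=3,\qquad e_j=\varphi_j-3\varphi_{j+1}\ \ (0\le j<\kappa),\qquad e_\kappa=\max(0,\varphi_\kappa-Z+3).$$
The $e_j$ behave like the digits of a ternary counter, with the digit 3 standing for a pending carry.

**Lemma 2** *Let the rings start in position 0. Suppose that any other relays add at most 2 in absolute value to the field of each ring relay. Then the following hold throughout a run.*

1. *Every ring is in a position, and $0\le e_j\le3$ for all $j$.*
2. *The leading relay of ring $j$ has nonnegative margin exactly when $e_{j-1}=3$ and $e_j\le2$. Its margin is at most 22. All other ring relays have negative margin.*
3. *$0\le\varphi_0-3^\kappa\varphi_\kappa\le\frac32(3^\kappa-1)$.*
4. *Some ring can advance unless all $e_j=3$. This condition determines all positions, and gives $\varphi_0=3^\kappa Z+\frac32(3^\kappa-1)$.*

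**Proof:** Part 1 holds initially. We show that it implies part 2.

The sums (1) for the kernels $Q_j$ telescope. The other rings and the bias thus contribute
$$Y_j(t)=-2\psi_j(t-3\varphi_{j+1})+2\sum_{i=1}^3\psi_{j-1}(\varphi_{j-1}-3t-i)$$
to $H(t)$ in ring $j$. Here $\varphi_{\kappa+1}=0$, and the sum is omitted for $j=0$. The function $Y_j$ is $\nu_j$-antiperiodic and changes by at most $8+72=80$ per step. The choice of the $\lambda_j$ gives
$$Y_j(\varphi_j)-\eta=24e_{j-1}-8e_j-52. \tag{3}$$
This lies in $[-76,20]$. It is at least $4$ if $e_{j-1}=3$ and $e_j\le2$, and at most $-4$ otherwise. Since (2) vanishes at the leading relay, the claims about that relay follow.

For $1\le d\le(\nu_j-1)/2$, relay $\varphi_j+d$ has margin at most
$$20+80d-120d+2<0.$$
For $0\le d\le(\nu_j-1)/2$, antiperiodicity gives
$$Y_j(\varphi_j+\nu_j-1-d)=-Y_j(\varphi_j-1-d)\le76-\eta+80(d+1).$$
The corresponding relay has margin at most $158-2\eta-40d<0$. This proves part 2.

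An advance of ring $j$ raises $e_j\le2$ by at most one and, if $j\ge1$, changes $e_{j-1}$ from 3 to 0. So part 1 is preserved. Part 3 follows from
$$\varphi_0-3^\kappa\varphi_\kappa=\sum_{j=0}^{\kappa-1}3^je_j .$$
For part 4, the first ring with $e_j<3$ can advance. If there is none, then $\varphi_\kappa=Z$, and the other positions follow. □

## 4 General Problem Solving Framework

### Executing a stored program

Circuits have fan-in two, and their size includes their inputs and outputs. Given disjoint vertex sets $B_1,\dots,B_m$ and $X\in\{0,1\}^m$, let $B(X)$ be the union of those $B_i$ for which bit $i$ of $X$ is 1.

**Theorem 1** *Let $\Phi:\{0,1\}^m\times\{0,1\}^r\to\{0,1\}^m$ have a circuit of size $s$, and let $I_1,\dots,I_T\in\{0,1\}^r$. There is a Hopfield-style network with $O(s+T)$ units that has disjoint nonempty sets $B_1,\dots,B_m$ of equal size, and sets $S_{\rm in},S_{\rm out}$ disjoint from all the $B_i$, with the following property. For every $X_0$, every run from $S_{\rm in}\cup B(X_0)$ ends at $S_{\rm out}\cup B(X_T)$, where*
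$$X_t=\Phi(X_{t-1},I_t).$$

**Proof:** By Lemma 1 it suffices to build a relay network with $O(s+T)$ relays and biases $O(s+T)$. It consists of the clock and further relays called *cells*. Write $z_v=(1+\sigma_v)/2$ for the bit held by cell $v$.

*Cells.* At constant cost, rewrite the circuit using COPY gates and NOR gates with one or two distinct inputs. Let each gate feed at most two wires, including output wires, and regard the inputs as COPY gates too. There are four kinds of cells.

- A *gate cell* for each gate.
- A *buffer cell* for each output, copying that output.
- A *state cell* for each buffer cell, copying it. The state cell is in turn copied by the corresponding input gate.
- A *reader* for each instruction bit, copied by the corresponding input gate.

Give each wire into a COPY cell the coupling $50$, and each wire into a NOR cell the coupling $-50$. For a cell other than a reader, put
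$$g_v=\pm50+2\sum_{\text{cells }u}J_{uv}z_u,$$
with $+$ for NOR and $-$ for COPY. When the successors of $v$ are OFF, $g_v=50$ if its Boolean operation gives 1, and $g_v\le-50$ otherwise. For a reader, replace $\pm50$ by a function $q_v(\varphi_\kappa)\in[-50,50]$, defined below. In all cases $|g_v|\le450$.

*Pulses.* A *set pulse* is a function of $\varphi_0$ that rises from 0 to $\eta+500$ in steps of 2 and then returns to 0 in the same way. A *clear pulse* is its negative. A *round* consists of $2M$ advances of ring 0, and has six phases of length $M/3$. We assign pulses as follows.

| Phase | Pulses |
|---|---|
| 1 | set the gate cells, in topological order |
| 2 | clear the state cells |
| 3 | set the buffer cells |
| 4 | clear the gate cells |
| 5 | set the state cells |
| 6 | clear the buffer cells |

In phase 1, each reader also receives a set pulse just before the pulse of its successor, and a clear pulse just after it. Pulses do not overlap, and all lie in the first half of their phase. Phases 4, 5, 6 are the exact negatives of phases 1, 2, 3, including the pulses of the readers. So the pulses of cell $v$ form an $M$-antiperiodic function $p_v(\varphi_0)$.

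Choose the least $\kappa\ge1$ for which the pulses fit and $M\ge6TP$. Then $M=O(s+T)$. Put $Z=2TP-2$.

*The program.* Let $0\le i<2T$. By Lemma 2(3), while $iM\le\varphi_0\le iM+M/3$ the position $\varphi_\kappa$ lies in the window
$$W_i=[iP-2,\ iP+P/3].$$
For a reader $v$, put $q_v=50$ on $W_{2t-2}$ if its bit of $I_t$ is 1. Put $q_v=-50$ on all other windows. Consecutive windows are more than 50 apart, so $q_v$ extends to $[0,Z]$ with values in $[-50,50]$ and steps in $\{0,\pm2\}$.

*Connections to the clock.* Couple cell $v$ to relay $t$ of ring 0, for $0\le t<M$, by $(p_v(t+1)-p_v(t))/2$. Couple reader $v$ to relay $t$ of ring $\kappa$, for $0\le t<Z$, by $(q_v(t+1)-q_v(t))/2$. These couplings lie in $\{0,\pm1\}$. Each advance of a ring changes the field of $v$ by the corresponding increment of $p_v$ or $q_v$. We can therefore choose integer biases of size $O(M)$ so that
$$h_v=p_v(\varphi_0)-500+g_v. \tag{4}$$

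Add to the bias of each ring relay the sum of its couplings to cells. An OFF cell then contributes nothing to its field, and an ON cell contributes at most 2 in absolute value. The pulses are disjoint modulo $M$, so a relay of ring 0 is coupled to at most one cell. Relays of ring $\kappa$ are coupled to no cells except readers. Thus Lemma 2 applies as long as at most one reader is ON. We verify this condition along with the computation.

*Effect of a pulse.* By (4), the margin of a cell is $p_v-500+g_v-\eta$ when it is OFF, and $-p_v+500-g_v-\eta$ when it is ON. Since $\eta>1000$ and $|g_v|\le450$, we have three facts.

1. When $p_v=0$, the cell cannot switch.
2. During a set pulse it cannot switch OFF. Its margin for switching ON is at most $g_v$, with equality at the peak.
3. During a clear pulse it cannot switch ON. If it is still ON at the trough, its margin is at least 550.

So only the cell being pulsed can switch. Ring relays have margin at most 22, and a relay of largest margin goes first. Hence a clear pulse always leaves its cell OFF. A set pulse turns an OFF cell ON if $g_v=50$ during the pulse, and leaves it OFF if $g_v\le-50$.

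*Effect of a round.* Suppose round $t$ begins with $X_{t-1}$ in the state cells and all other cells OFF.

In phase 1, the successors of each cell are OFF during its set pulse. Each reader takes its bit of $I_t$, is copied, and is cleared before the next reader is pulsed. The gate cells therefore evaluate $\Phi(X_{t-1},I_t)$.

Phase 2 clears the state cells, and phase 3 copies $X_t$ to the buffer. Phase 4 clears the gate cells. In this phase each reader receives a set pulse just after its successor has been cleared. The window is odd, so $g_v=-50$ and the reader stays OFF. Phase 5 copies the buffer to the state cells, and phase 6 clears the buffer.

At most one reader is ever ON, as required. The round ends with $X_t$ in the state cells and all other cells OFF.

*Halting.* Start with all rings in position 0, with $X_0$ in the state cells, and with all other cells OFF. By Lemma 2(4), the clock stops in a state independent of $X_0$, with
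$$\varphi_0=2TM-(3^\kappa+3)/2 .$$
This is in the second half of phase 6 of round $T$, after the last pulse. Take the $B_i$ to be the blocks of the state cells and $S_{\rm in}=\Gamma$. Let $S_{\rm out}$ consist of $\Gamma$ and the blocks that are ON in the final state of the clock. □

When the stable states are maximal cliques, Theorem 1 of [9] implies that each unit switches at most twice. The negative results of [9] show that this two-stage behaviour can fail for general $\rho$. In fact it fails as badly as the energy permits.

**Corollary 1** *For every fixed rational $\rho<0$ and all large $N$, some network with at most $N$ units has an initial state from which a single unit switches $\Omega(N^2)$ times in every run.*

**Proof:** Use Theorem 1 with a circuit of constant size and with $T$ a small constant multiple of $N$. Ring 1 has $3P=O(1)$ relays, which switch in cyclic order. It advances at least $3^{\kappa-1}Z\ge MT/3=\Omega(N^2)$ times. □

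### Straight-line programs

A *straight-line program* acts on one-bit registers. Each instruction overwrites one register with a Boolean function of at most two registers. We use two published results.

- *Universal circuits* (Valiant [17]; see [11] for several outputs). There is a circuit of size $O(b\log 2b)$ which, under suitable settings of its control inputs, simulates any circuit with at most $b$ inputs, gates and outputs.
- *Superconcentrators* (Pippenger [15]). There is an acyclic directed graph with $m$ inputs, $m$ outputs and $O(m)$ edges in which any set of inputs can be joined to any equally large set of outputs by vertex-disjoint paths.

**Theorem 2** *A straight-line program with $\ell\ge1$ instructions on $m\ge3$ registers can be executed, with input and output as in Theorem 1, on*
$$O\big(m+\sqrt{\ell\log m}\,\big)$$
*units.*

**Proof:** Put $b=\max(1,\lfloor m/(3\log m)\rfloor)$. We first build a *module* of size $O(m)$ whose control inputs can make it execute any $b$ instructions.

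Turn a superconcentrator into a circuit by giving each edge a control bit and letting each vertex take the OR of its enabled incoming edges. The $b$ instructions touch registers in some set of size $3b\le m$. One superconcentrator brings these registers to $3b$ fixed wires. A universal circuit of size $O(b\log2b)=O(m)$ computes their new values, and a second superconcentrator returns them. The universal circuit absorbs the permutations made by the two systems of paths. One further control bit per register selects its old or new value.

Let $\Phi$ consist of $d=\lceil\sqrt{\ell\log m}/m\rceil$ modules in series, with the control inputs forming the instruction word. Then
$$s=O\big(m+\sqrt{\ell\log m}\,\big),\qquad T=\lceil\ell/(db)\rceil=O\big(\sqrt{\ell\log m}\,\big).$$
Apply Theorem 1. □

## 5 CNF Problems

Let $C$ be a CNF formula on $n$ variables, with nonempty clauses.

**Definition 2** *A tester for $C$ is a Hopfield-style network with a threshold $\theta$ and a label on each unit. A label is 0, 1 or a literal. An assignment $X$ initialises each unit to the value of its label. Every run must end in a state of size at least $\theta$ if $X$ satisfies $C$, and of size less than $\theta$ otherwise.*

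This is the size-threshold decision of [9], whose Corollary 1 gives a tester with $2n+L$ units.

### Mapping CNF to the network

**Theorem 3** *Fix a rational $\rho<0$.*

1. *Every CNF formula with at most $L$ literal occurrences, where $L\ge n\ge2$, has a tester with $O(n+\sqrt{L\log n})$ units.*
2. *For fixed $k\ge2$, every CNF formula with at most $k$ literals per clause has a tester with $O(n^{k/2})$ units.*

**Proof:** In both parts we compute the value of $C$ in one register and clear all the others. The final state is then larger than $S_{\rm out}$ exactly when $C$ is satisfied, so we take $\theta=|S_{\rm out}|+1$. Label $S_{\rm in}$ by 1, the block of each variable by that variable, and all other units by 0.

1. Use $n+2$ registers, holding the variables, the current clause, and the conjunction of the earlier clauses. Evaluation and clearing take $O(L)$ instructions. Apply Theorem 2.

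2. Repeat literals so that each clause has length $k$. Put $q=\lceil\sqrt{2n}\rceil$, and map the pairs in $\{1,\dots,q\}^2$ onto the literals. A word of $2k$ digits then names a clause. Split it into halves $\alpha,\beta\in\{1,\dots,q\}^k$.

   We use one round for each $\alpha$, and the circuit has one slot for each $\beta$. A literal with both digits in $\beta$ is wired directly to the slot. A literal with both digits in $\alpha$ comes from a $q^2$-to-1 selector shared by all slots. If $k$ is odd, one literal has a digit in each half. It comes from one of $q$ shared $q$-to-1 selectors. All the selectors together have size $O(q^2)$, and the instruction word controls them.

   The instruction word also has one bit per slot, saying whether that clause belongs to $C$. A register records whether any such clause has been false. One extra round, marked by an instruction bit, complements this register and clears the variables. Thus $s=O(q^k)$ and $T=q^k+1$. Apply Theorem 1. □

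**Remark:** The report [9] also tests whether at least a given number of clauses are satisfied. For $L\le2^{\sqrt n}$, part 1 extends to this question. Count the true clauses in each half of the formula recursively and add the two counts in binary. This takes $O(L)$ instructions and $O(\log^2L)=O(n)$ further registers.

### Limits of the improvement

**Negative Result 1** *Let $n$ be large. Even if $\rho$ and $w_0$ may depend on the formula, the following hold.*

1. *For $n\le L\le2^{\sqrt n}$, some CNF formula with at most $L$ literal occurrences needs a tester with $\Omega(n+\sqrt{L\log n})$ units.*
2. *For fixed $k\ge2$, some CNF formula with at most $k$ literals per clause needs a tester with $\Omega(n^{k/2})$ units.*

**Proof:** Suppose that $N$ units suffice for every formula in the class. Both classes contain the conjunction of all the variables. Each variable must occur in a label of its tester, so $N\ge n$.

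On a given graph, the possible runs depend on $(\rho,w_0)$ only through the signs of the expressions $i+j\rho+cw_0$ with integers $|i|,|j|\le2N$ and $|c|\le2$. These define $O(N^2)$ lines in the plane, and hence $O(N^4)$ sign patterns. Counting graphs, labels, thresholds and sign patterns, the testers with at most $N$ units compute at most
$$N\cdot2^{N^2/2}(2n+2)^N(N+2)\cdot O(N^4)\le2^{N^2}$$
Boolean functions.

Distinct families of $k$-element sets of variables give distinct monotone CNF functions. To see this, make exactly the variables of one $k$-set false. Hence $N^2\ge\binom nk$ in part 2.

For part 1, take $k=\lfloor\sqrt n\rfloor$ and $m=\lfloor L/k\rfloor$. For large $n$ we have $\binom nk\ge n^{k/2}$, $m\le n^{k/4}$ and $km\ge L/2$. The number of families of $m$ such clauses is at least
$$\left(\binom nk\Big/m\right)^m\ge n^{km/4}\ge n^{L/8}.$$
So $N^2\ge(L\log n)/8$. Together with $N\ge n$, this proves part 1. □

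## 6 Conclusion

For each fixed rational $\rho<0$, a Hopfield-style network on $N$ units can store a program of $\Theta(N^2)$ bits and execute it by steepest descent. This determines, up to constant factors, the worst-case number of units needed to test $k$-CNF formulae for fixed $k\ge2$, and CNF formulae with $n\le L\le2^{\sqrt n}$.

The constants are large, and we have not tried to reduce them. The saving also costs time: our testers make $\Theta(N^2)$ switches, whereas that of [9] makes at most one per clause.

Our lower bounds hold for every $\rho$, but the construction needs $\rho$ to be fixed. When $|\rho|$ is large enough for Theorem 1 of [9] to apply, a run has at most $2N$ switches and no such clock exists. We leave open whether $O(n^{3/2})$ units can test every 3-CNF formula in that case.
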